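\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=80pt]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{axiom}[proposition]{Axiom}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\NE}{\mathrm{NE}}
\renewcommand{\labelenumi}{\rm (\alph{enumi})}

\begin{document}

\title{\textbf{Multiple Stable Coalitions in \\ Symmetric Social Purpose Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A leading coalition of cooperators in a social purpose game is stable if no member wants to leave and no outsider wants to join. We ask how many coalition sizes can be stable in one game, and how many of them make a difference. We consider $n$ identical players with a concave social benefit, a smooth strictly convex cost with zero marginal cost at zero, no binding cap on effort, and a unique leadership equilibrium for each coalition size.

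For every such cost function, every non-empty subset of $\{2,\ldots,n\}$ is the set of stable sizes for some benefit function. For the cost $x^a/a$ with $a>1$, the $r$-th largest stable size adds at most $O(n^{\lambda^{r-1}})$ individual Nash efforts to total effort, where $\lambda=1-(a-1)/a^2$. A single game attains all these orders until they fall below a constant. Hence the maximal number of stable sizes that add at least one individual Nash effort is $\log\log n/\log(1/\lambda)+O(1)$.

With quadratic costs, every stable size except the largest raises total effort by a fraction $O(n^{-1/4})$. For large $n$, the largest can include all players and nearly double it.
\end{abstract}

\begin{description}
\item[Keywords:] Partial cooperation; Leadership equilibrium; Stable coalitions; Aggregative games; Paradox of cooperation.
\item[JEL classification:] C72, D71, H41
\end{description}

\section{Introduction: Multiplicity of stable partial cooperation}

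In this paper we study the \emph{social purpose games} of \citet{GMM2021}, in which players bear individual costs of effort and enjoy a common benefit from total effort. A coalition of $k$ cooperators commits to its efforts first, and the other players follow non-cooperatively. The \emph{level of cooperation} $k$ is stable if no cooperator gains by leaving and no follower gains by joining.

\citet{GMM2021} report a single stable level in their tragedy of the commons. In their application with linear benefits and quadratic costs, identical players have the stable levels $2$ and $3$. These examples suggest that stability more or less determines the extent of collaboration. We ask whether this is a property of social purpose games as a class. Which sets of levels can be stable in one game? If there are many stable levels, how many can differ appreciably from the Nash equilibrium?

We consider identical players, a smooth strictly convex cost with zero marginal cost at zero, and no binding cap on effort. We keep the axiom of \citet{GMM2021} that the leadership equilibrium is unique at every level. In this setting the first question has a complete answer. \emph{Whatever the cost function, every non-empty subset of $\{2,\ldots,n\}$ is the set of stable levels for some concave benefit function} (Proposition \ref{prop:any}).

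\paragraph{The impact of stable coalitions}

The second question has a much more restrictive answer, which we derive for the isoelastic costs $x^a/a$ with $a>1$. The \emph{impact} of a level is the amount by which it raises total effort above the Nash total, measured in units of one player's Nash effort. Let $\lambda=1-(a-1)/a^2$. If the stable levels are listed from the largest down, their impacts are at most a constant, depending only on $a$, times
\[
n,\quad n^{\lambda},\quad n^{\lambda^2},\quad n^{\lambda^3},\quad\ldots
\]
This holds for all concave benefit functions, and one benefit function attains all these orders until they fall below a constant (Proposition \ref{prop:main}). So although all $n-1$ levels can be stable, the maximal number of stable levels with an impact of at least one is
\[
\frac{\log\log n}{\log(1/\lambda)}+O(1).
\]
As the population grows, at most one stable level raises total effort by a non-vanishing fraction. In this sense the uniqueness found in the commons does generalise.

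That one level can matter a great deal. As the size of a stable coalition grows, the largest factor by which it can multiply total effort tends to $a/(a-1)$, and this factor is approached by stable coalitions of \emph{all} players (Proposition \ref{prop:top}).

\paragraph{Relationship to the literature}

The stability concept, and the argument for the existence of a stable level among identical players, are due to \citet{DAspremont1983}. The number and size of stable coalitions have mainly been studied in parametric models. \citet{Donsimoni1986} find one or two stable sizes under price leadership with linear demand and quadratic costs, and \citet{Shaffer1995} treats a cartel that leads a linear Cournot fringe.

For leading coalitions in environmental agreements with quadratic payoffs we refer to \citet{Barrett1994}, \citet{Diamantoudi2006} and \citet{Finus2021}. In Barrett's model the stable size ranges from $2$ to $n$ as the parameters vary, but it is large only if the gains from cooperation are small. This is known as the \emph{paradox of cooperation}. Proposition \ref{prop:top} shows that it depends on the shape of the benefit function even if costs remain quadratic. The construction uses a sharp bend in the benefit, which recalls the catastrophe thresholds of \citet{Barrett2013}. There a threshold makes the efficient outcome a Nash equilibrium. Here benefits are concave, and the Nash equilibrium is unique and inefficient.

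The closest earlier work is the non-parametric analysis of \citet{KarpSimon2013}. They take benefits to be linear, so that leadership plays no role, and show that a suitable cost function supports a coalition of arbitrary size. We take from them the idea of designing a payoff function around a desired coalition. We fix the cost and vary the benefit, we prescribe the entire set of stable sizes, and we bound what coexisting stable coalitions achieve. To our knowledge, neither this characterisation nor the exponents $\lambda^{r-1}$ have appeared before.

Our tools are the replacement function of aggregative games \citep{Selten1970,Cornes2007} and increasing differences \citep{Topkis1978}. The main construction resembles the implementation of a monotone allocation in screening \citep{MussaRosen1978}, with coalition size in the role of the type.

\paragraph{Structure of the paper}

Section 2 discusses a game with two separated stable levels. Section 3 introduces symmetric social purpose games and shows that their stable levels are Pareto ranked. Section 4 constructs games with prescribed stable levels, derives the sharp bounds on their impact, and applies these to quadratic costs.

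\section{A motivating case: A capped marginal benefit}

Consider $n=8$ players with payoffs $\pi_i(x)=H(X)-\tfrac12x_i^2$, where $X=\sum_jx_j$ and
\[
H'(X)=\begin{cases}20 & \text{for } X\leqslant161\\ 181-X & \text{for } 161\leqslant X\leqslant181\\ 0 & \text{for } X\geqslant181\end{cases}
\qquad\text{with } H(181)=0 .
\]
This is the usual quadratic model, except that the marginal benefit is capped at $20$. A non-cooperator's effort equals $H'(X)$. In the Nash equilibrium, therefore, every player contributes $20$ and $X=160$.

\paragraph{Partial cooperation}

Let $k$ cooperators each commit to an effort $y$, and let $z$ be the effort of a follower. Below $X=161$ the followers do not react. Between $161$ and $181$ the coalition has to supply $9-k$ units to raise the total by one, because the followers cut back. A cooperator's marginal payoff from raising $X$ is thus $20-y/k$ in the first range and $z-(9-k)y/k$ in the second.

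For $k\leqslant4$ the coalition stops at $X=161$, with $y=20+1/k$. For $k\geqslant5$ it goes further and
\[
y=\frac{181\,k}{k^2+(9-k)^2},\qquad z=\frac{181\,(9-k)}{k^2+(9-k)^2}.
\]
The table lists the outcomes, with $V$ the payoff of a cooperator and $U$ that of a follower.

\begin{center}
\begin{tabular}{|l|ccc|cc|}
\hline
$k$ & $y$ & $z$ & $X$ & $V$ & $U$\\
\hline
Nash & -- & 20 & 160 & -- & $-420$\\
$2^*$ & 20.50 & 20 & 161 & $-410.13$ & $-400$\\
3 & 20.33 & 20 & 161 & $-406.72$ & $-400$\\
4 & 20.25 & 20 & 161 & $-405.03$ & $-400$\\
$5^*$ & 22.07 & 17.66 & 163.34 & $-399.52$ & $-311.82$\\
6 & 24.13 & 12.07 & 168.93 & $-364.01$ & $-145.60$\\
7 & 23.91 & 6.83 & 174.17 & $-309.07$ & $-46.65$\\
8 & 22.28 & -- & 178.22 & $-252.01$ & --\\
\hline
\end{tabular}
\end{center}

\paragraph{Two stable levels}

A cooperator stays if $V$ is at least the entry $U$ in the preceding row. This is the case only for $k=2$ and $k=5$, and both levels are stable. The fifth cooperator stays because her departure would cause the coalition to retreat to $X=161$.

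This retreat deters her only because the smaller coalition achieves so little. A stable level thus limits what all lower levels can achieve. The following sections make this limit precise.

\section{Symmetric social purpose games}

\begin{definition}
A \textbf{cost function} is a continuously differentiable function $g\colon\mathbb R_+\to\mathbb R$ with $g'(0)=0$ and $g'(x)\to\infty$ as $x\to\infty$, that has a continuous second derivative $g''>0$ on $(0,\infty)$. A \textbf{benefit function} is a continuously differentiable, concave and non-decreasing function $H\colon\mathbb R_+\to\mathbb R$ with $H'(0)>0$.

In the \textbf{symmetric social purpose game} $\Gamma=\langle n,H,g\rangle$, each of $n\geqslant2$ players selects an effort $x_i\geqslant0$ and receives
\[
\pi_i(x)=H\Big(\sum_{j=1}^nx_j\Big)-g(x_i).
\]
\end{definition}

\noindent
In the terminology of \citet{GMM2021} these are strict social purpose games with equal weights and equal costs, with two adjustments. We impose no condition on $g''(0)$, and we omit the upper bound $\overline Q$ on efforts. Remark \ref{rem:cap} shows that the latter amounts to taking $\overline Q$ sufficiently large.

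\subsection{Partial cooperative leadership equilibria}

The \emph{replacement function} $\psi(X)=(g')^{-1}(H'(X))$ is continuous and non-increasing, with $\psi(0)>0$. By concavity, a player gives a best response in a profile with total effort $X$ if and only if her effort is $\psi(X)$. The \emph{excess effort}
\[
D(X)=X-n\psi(X)
\]
is continuous and strictly increasing, and has a unique zero $X^{\NE}>0$. Hence there is a unique Nash equilibrium, with individual effort $x^{\NE}=X^{\NE}/n$. For real $t\in[1,n]$ define
\begin{equation}\label{eq:y}
y(t,X)=\psi(X)+\frac{D(X)}{t}=\frac{X-(n-t)\psi(X)}{t}
\end{equation}
and, wherever $y(t,X)\geqslant0$,
\[
F(t,X)=H(X)-g\big(y(t,X)\big).
\]
The function $y(t,\cdot)$ is continuous, strictly increasing and unbounded above, with $y(t,0)\leqslant0$ and $y(t,X^{\NE})=x^{\NE}$.

In a \emph{partial cooperative leadership equilibrium} (PCLE) at level $k\in\{2,\ldots,n\}$, a coalition of $k$ players maximises the sum of its members' payoffs, anticipating that the others play a Nash equilibrium among themselves. By strict convexity of $g$, the coalition divides its effort equally. If each member contributes $y$, the followers have a unique equilibrium, whose total effort $X$ solves $y(k,X)=y$. So the PCLEs correspond to the maximisers of $F(k,\cdot)$. A maximiser exists because $F(k,X)\to-\infty$ as $X\to\infty$. Following \citet{GMM2021}, we assume that it is unique.

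\begin{axiom}\label{ax}
For every $k\in\{2,\ldots,n\}$ the function $F(k,\cdot)$ has a unique maximiser $X_k$.
\end{axiom}

\noindent
From here on, a \emph{game} is a symmetric social purpose game that satisfies Axiom \ref{ax}. We verify the axiom for every game that we construct. As in \citet{GMM2021}, level $1$ stands for the Nash equilibrium, so $X_1=X^{\NE}$. We write
\[
y_k=y(k,X_k),\qquad z_k=\psi(X_k),\qquad D_k=D(X_k)=k(y_k-z_k)
\]
for the effort of a cooperator, the effort of a follower and the excess effort. The payoffs of a cooperator and a follower are
\[
V_k=H(X_k)-g(y_k),\qquad U_k=H(X_k)-g(z_k).
\]

\begin{lemma}\label{lem:basic}
The following properties hold. Assertion (a) does not require Axiom \ref{ax}.
\begin{enumerate}
\item For $1\leqslant t<t'\leqslant n$, the difference $F(t',X)-F(t,X)$ vanishes at $X^{\NE}$ and is strictly increasing on $[X^{\NE},\infty)$.
\item If $2\leqslant k<l\leqslant n$ and $X_k\geqslant X^{\NE}$, then $X_l\geqslant X_k$.
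\item For every $k\geqslant2$ it holds that $g'(y_k)\leqslant kH'(X_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:y}),
\[
F(t',X)-F(t,X)=\int_t^{t'}g'\big(y(\tau,X)\big)\,D(X)\,\frac{d\tau}{\tau^2}.
\]
On $[X^{\NE},\infty)$ both $g'(y(\tau,X))$ and $D(X)$ are non-negative and strictly increasing in $X$. This shows (a).

To show (b), suppose that $X_l<X_k$. If $X_l\geqslant X^{\NE}$, then (a) gives
\[
F(l,X_k)-F(l,X_l)>F(k,X_k)-F(k,X_l)\geqslant0,
\]
contradicting the optimality of $X_l$. If $X_l<X^{\NE}$, then $D_l<0$ and $y(k,X_l)<y_l$. So there is $X'>X_l$ with $y(k,X')=y_l$. Using that $H$ is non-decreasing, and then (a),
\[
V_l\leqslant F(k,X')\leqslant F(k,X_k)\leqslant F(l,X_k).
\]
Thus $X_k$ is a second maximiser of $F(l,\cdot)$, contradicting Axiom \ref{ax}.

Assertion (c) is trivial if $y_k=0$. Otherwise, for small $\eta>0$ we have $0\leqslant y(k,X_k-\eta)\leqslant y_k-\eta/k$. Optimality then gives $H(X_k)-H(X_k-\eta)\geqslant g(y_k)-g(y_k-\eta/k)$. Divide by $\eta$ and let $\eta\to0$.
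\end{proof}

\begin{remark}\label{rem:cap}
Let $g'(\overline Q)\geqslant nH'(0)$. No best response exceeds $\overline Q$, and by Lemma \ref{lem:basic}(c) no equilibrium effort of a cooperator does. Restricting efforts to $[0,\overline Q]$ therefore changes none of the equilibria considered here.
\end{remark}

\subsection{Stable levels of cooperation}

\begin{definition}
The \textbf{stability margin} of the level $k\in\{2,\ldots,n\}$ is $M_k=V_k-U_{k-1}$. The level $k$ is \textbf{internally stable} if $M_k\geqslant0$, \textbf{externally stable} if $k=n$ or $M_{k+1}\leqslant0$, and \textbf{stable} if it is both.
\end{definition}

\noindent
This is the stability notion of \citet{GMM2021}. Since players are identical, their test on the two marginal players covers all players.

\begin{proposition}\label{prop:rank}
In every game the following properties hold.
\begin{enumerate}
\item There is at least one stable level.
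\item Every stable level $k$ satisfies $X_k\geqslant X^{\NE}$.
\item If $k<l$ are stable, then $X_k\leqslant X_l$ and $V_1\leqslant V_k\leqslant U_k\leqslant V_l\leqslant U_l$.
\end{enumerate}
\end{proposition}

\begin{proof}
For every $k$ we have $V_k\geqslant F(k,X^{\NE})=V_1=U_1$. So level $2$ is internally stable, and the largest internally stable level is stable. This shows (a).

If $k<n$ and $X_k<X^{\NE}$, then $0\leqslant y_k<y(k+1,X_k)<z_k$. Hence $V_{k+1}\geqslant F(k+1,X_k)>U_k$, and $k$ is not externally stable. For $k=n$, the function $F(n,X)=H(X)-g(X/n)$ is strictly concave with a positive derivative at $X^{\NE}$, so $X_n>X^{\NE}$. This shows (b).

For (c), assertion (b) and Lemma \ref{lem:basic}(b) give $X^{\NE}\leqslant X_k\leqslant X_{l-1}\leqslant X_l$. Thus $D_k,D_l\geqslant0$, which yields $V_k\leqslant U_k$ and $V_l\leqslant U_l$. Finally, $H(X)-g(\psi(X))$ is non-decreasing, so $U_k\leqslant U_{l-1}\leqslant V_l$.
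\end{proof}

\section{Coexistence of stable coalitions}

\subsection{Games with prescribed stable levels}

We first construct a benefit function that induces prescribed excess efforts. It consists of consecutive arcs. Along the $k$-th arc a fictitious coalition of size
\[
\theta_k=k-\tfrac12
\]
is indifferent. By Lemma \ref{lem:basic}(a), all larger coalitions want to cross this arc and all smaller coalitions do not.

\begin{lemma}\label{lem:build}
Let $g$ be a cost function, $n\geqslant3$ and $s\geqslant n$. Let $0=d_1\leqslant d_2\leqslant\cdots\leqslant d_{n-1}\leqslant n/2$ satisfy
\begin{equation}\label{eq:room}
g'\Big(1+\frac{d_k}{\theta_k}\Big)<\theta_k\,g'\Big(1-\frac{d_k}{n}\Big)\qquad\text{whenever } d_k>d_{k-1}.
\end{equation}
Then there is a game $\langle n,H,g\rangle$ with $x^{\NE}=1$ and $H'\leqslant g'(1)$ that has the following properties.
\begin{enumerate}
\item For $2\leqslant k\leqslant n-1$ we have $D_k=d_k$ and $1-d_k/n\leqslant z_k\leqslant1$. For given $g$ and $n$, the effort $z_k$ depends only on $d_2,\ldots,d_k$, and it is continuous in $d_k$.
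\item For $2\leqslant k\leqslant n-1$,
\begin{align}
&H(X_k)-H(X_{k-1})=g\Big(z_k+\frac{d_k}{\theta_k}\Big)-g\Big(z_{k-1}+\frac{d_{k-1}}{\theta_k}\Big),\label{eq:indiff}\\[1ex]
&M_k=\Big[g\Big(z_k+\frac{d_k}{\theta_k}\Big)-g\Big(z_k+\frac{d_k}{k}\Big)\Big]-\Big[g\Big(z_{k-1}+\frac{d_{k-1}}{\theta_k}\Big)-g(z_{k-1})\Big].\label{eq:margin}
\end{align}
In particular, $M_k<0$ if $d_k=d_{k-1}>0$.
\item $X_n\geqslant X_{n-1}$, and $\psi(X)=\max\{0,\,z_{n-1}-s(X-X_{n-1})\}$ for $X\geqslant X_{n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define a continuous function $\zeta$ on $[0,d_{n-1}]$ with $\zeta(0)=1$ by solving, successively on each non-degenerate interval $[d_{k-1},d_k]$, the differential equation
\begin{equation}\label{eq:ode}
\zeta'(u)=-\frac{\theta_kp-q}{\theta_k(np-q)},\qquad\text{where } p=g'(\zeta(u)) \text{ and } q=g'\Big(\zeta(u)+\frac{u}{\theta_k}\Big).
\end{equation}
Consider the compact region given by $d_{k-1}\leqslant u\leqslant d_k$ and $1-u/n\leqslant\zeta\leqslant1$. There (\ref{eq:room}) gives $0<q<\theta_kp<np$. Hence, on a neighbourhood of the region, the right-hand side of (\ref{eq:ode}) is continuously differentiable and takes values in $(-1/n,0)$. A solution that starts in the region is therefore unique, remains in the region, and exists up to $u=d_k$.

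The function $\chi(u)=n\zeta(u)+u$ is continuous and strictly increasing, with $\chi(0)=n$. Put $\widehat X=\chi(d_{n-1})$ and
\[
\psi(X)=\begin{cases}1 & \text{for } X\leqslant n\\ \zeta(\chi^{-1}(X)) & \text{for } n\leqslant X\leqslant\widehat X\\ \max\{0,\,\zeta(d_{n-1})-s(X-\widehat X)\} & \text{for } X\geqslant\widehat X.\end{cases}
\]
This function is continuous and non-increasing. So $H(X)=\int_0^Xg'(\psi(v))\,dv$ is a benefit function with replacement function $\psi$. Moreover, $H'\leqslant g'(1)$, $X^{\NE}=n$ and $D(\chi(u))=u$.

On $(d_{k-1},d_k)$, equation (\ref{eq:ode}) gives
\begin{equation}\label{eq:flat}
\frac{d}{du}F\big(\theta_k,\chi(u)\big)=p\,(n\zeta'+1)-q\,\Big(\zeta'+\frac1{\theta_k}\Big)=0 .
\end{equation}
We now determine the maximiser of $F(l,\cdot)$ for $l\in\{2,\ldots,n\}$.
\begin{itemize}
\item For $X<n$ in its domain, the derivative is $g'(1)-g'(y(l,X))/l>0$, since $y(l,X)<1$.
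\item On a non-degenerate arc $[\chi(d_{k-1}),\chi(d_k)]$, it is strictly increasing if $l\geqslant k$ and strictly decreasing if $l<k$. This follows from (\ref{eq:flat}) and Lemma \ref{lem:basic}(a).
\item For $X>\widehat X$ and $l<n$ it is strictly decreasing. Indeed, where $\psi>0$ its derivative is
\[
g'(\psi(X))-g'(y(l,X))\,\frac{1+(n-l)s}{l}<0,
\]
because $y(l,X)>\psi(X)$ and $s\geqslant n$. Where $\psi=0$, the benefit is constant and the cost increases.
\end{itemize}
So for $l<n$ the unique maximiser is $X_l=\chi(d_l)$, and $z_l=\zeta(d_l)$. The function $F(n,\cdot)$ is strictly concave and increases up to $\widehat X$, so it has a unique maximiser $X_n\geqslant\widehat X$. This shows Axiom \ref{ax} as well as (a) and (c).

Equation (\ref{eq:indiff}) follows from (\ref{eq:flat}). Substituting it into the definition of $M_k$ gives (\ref{eq:margin}). If $d_k=d_{k-1}>0$, then $z_k=z_{k-1}$ and $M_k=g(z_k)-g(z_k+d_k/k)<0$.
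\end{proof}

\noindent
We can now show that Proposition \ref{prop:rank}(a) is the only restriction on the set of stable levels.

\begin{proposition}\label{prop:any}
Let $g$ be any cost function and $n\geqslant2$. A set $K\subseteq\{2,\ldots,n\}$ is the set of stable levels of some game $\langle n,H,g\rangle$ if and only if $K\neq\varnothing$. If, in addition, $K$ contains no two consecutive integers, the game can be chosen such that all stability margins are non-zero.
\end{proposition}

\begin{proof}
Necessity is Proposition \ref{prop:rank}(a). For $n=2$ a linear benefit function shows sufficiency, so let $n\geqslant3$.

\medskip\noindent
\textbf{Claim:} \emph{There is a game $\langle n,H,g\rangle$ with $M_2>0$ in which $M_3,\ldots,M_n$ have any prescribed signs in $\{-,0,+\}$.}

\medskip\noindent
\textbf{Proof of the Claim:} In the game of Lemma \ref{lem:build}, assertion (c) gives $M_n=\mu(z_{n-1},d_{n-1},s)$, where for $0<z\leqslant1$, $d\geqslant0$ and $s\geqslant n$,
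\[
\mu(z,d,s)=g(z)+\max_{w\geqslant0}\Big\{\int_0^wg'\big(\max\{0,z-sv\}\big)\,dv-g\Big(z+\frac{d+w}{n}\Big)\Big\}.
\]
The integrand vanishes for $v\geqslant1/s$. So the maximum can be taken over $w\in[0,1]$, and $\mu$ is continuous. We have $\mu(1,0,n)>0$, since in that case the maximand equals $-g(1)$ at $w=0$ and has derivative $g'(1)(1-1/n)>0$ there. Hence we can select $\delta\in(0,1)$ such that
\[
g'(1+\delta)<\tfrac32\,g'(1-\delta)\qquad\text{and}\qquad\mu(z,d,n)>0\ \text{ for all } z\in[1-\delta,1],\ d\in[0,\delta].
\]
As $\theta_k\geqslant\tfrac32$, condition (\ref{eq:room}) holds for every non-decreasing sequence in $[0,\delta]$. For such a sequence all arguments of $g$ in (\ref{eq:margin}) lie in $[1-\delta,1+\delta]$.

Let $d_2=\delta(4n)^{-n}$. Since $d_1=0$, equation (\ref{eq:margin}) gives $M_2>0$. For $k=3,\ldots,n-1$ in turn, we select $d_k\in[d_{k-1},4nd_{k-1}]$, so that $d_k\leqslant\delta$. This choice does not affect earlier margins, and $M_k$ is continuous in $d_k$. At the left endpoint $M_k<0$. At the right endpoint, using $1/\theta_k-1/k=1/(2k\theta_k)$,
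\[
\theta_kM_k\geqslant g'(1-\delta)\,\frac{d_k}{2k}-g'(1+\delta)\,d_{k-1}\geqslant\big(2g'(1-\delta)-g'(1+\delta)\big)\,d_{k-1}>0 .
\]
By the intermediate value theorem, $M_k$ can be given each of the three signs.

Finally, $s$ affects no margin other than $M_n$. For $s=n$ we have $M_n>0$. For large $s$,
\[
M_n\leqslant g(z_{n-1})+\frac{g'(1)}{s}-g\Big(z_{n-1}+\frac{d_{n-1}}{n}\Big)<0 .
\]
So $M_n$ can be given each sign as well. This shows the Claim.

\medskip
Given $K\neq\varnothing$, prescribe $M_k>0$ for $2\leqslant k\leqslant\min K$. For $k>\min K$ prescribe
\[
M_k<0\ \text{ if } k\notin K,\qquad M_k=0\ \text{ if } k-1,k\in K,\qquad M_k>0\ \text{ otherwise.}
\]
Every $k\in K$ is then stable. A level below $\min K$ is not externally stable, and any other level outside $K$ is not internally stable. A zero margin is used only if $K$ contains consecutive integers.
\end{proof}

\begin{remark}
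In these games every coalition has a single-peaked objective. The multiplicity therefore does not rest on a leader switching between local optima.
\end{remark}

\subsection{The impact of stable coalitions}

In the preceding proof all levels below $n$ stay close to the Nash equilibrium. We next show to what extent this is unavoidable. For the rest of the paper, costs are isoelastic:
\[
g(x)=\frac{x^a}{a}\quad\text{with } a>1,\qquad b=\frac{a}{a-1},\qquad\lambda=1-\frac1{ab}=1-\frac{a-1}{a^2}.
\]
We note that
\[
(a-1)(b-1)=1,\qquad a(b-1)=b,\qquad b\lambda=b-\tfrac1a>1 .
\]

\begin{definition}
The \textbf{impact} of the level $k$ is $E_k=(X_k-X^{\NE})/x^{\NE}$. The stable levels of a game are denoted in decreasing order by $k(1)>k(2)>\cdots$.
\end{definition}

\noindent
Thus level $k$ raises total effort by the fraction $E_k/n$.

Replacing $H(X)$ by $H(x^{\NE}X)/(x^{\NE})^a$ only rescales efforts and payoffs. It leaves stable levels and impacts unchanged, so we may normalise $x^{\NE}=1$. If $X_k\geqslant n$, we then have $z_k\leqslant1$ and
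\begin{equation}\label{eq:ED}
0\leqslant E_k=X_k-n\leqslant D_k\leqslant X_k .
\end{equation}

The next lemma contains the two forces behind the exponent $\lambda$. A large excess effort requires a large coalition, and a large coalition is internally stable only if a departure destroys most of its excess effort.

\begin{lemma}\label{lem:est}
Consider a game with cost $x^a/a$ and $x^{\NE}=1$, and let $k\geqslant2$.
\begin{enumerate}
\item $D_k\leqslant k^b$.
\item If $k$ is internally stable and $D_{k-1}>0$, then
\[
D_{k-1}\leqslant\Big(\frac ak\Big)^{1/a}D_k\leqslant a^{1/a}D_k^{\lambda}.
\]
\item If $k\geqslant3$ is internally stable, then $\beta_kX_k\leqslant n$, where
\[
\beta_k=1-\frac1a\Big(\frac{k}{k-1}\Big)^a-\Big(\frac ak\Big)^{1/a}.
\]
The sequence $\beta_k$ increases to $1/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we may assume that $D_k>0$, so that $H'(X_k)\leqslant1$. Lemma \ref{lem:basic}(c) gives $y_k\leqslant k^{b-1}$. Hence $D_k\leqslant ky_k\leqslant k^b$.

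In (b) we have $k\geqslant3$, since $D_1=0$. By Lemma \ref{lem:basic}(b), $D_k\geqslant D_{k-1}$ and $z_k\leqslant z_{k-1}$. Put $h=D_k/(k-1)$ and $u=D_{k-1}/D_k\in(0,1]$. Internal stability of $k$ and optimality at level $k-1$ give
\[
U_{k-1}-V_{k-1}\leqslant F(k,X_k)-F(k-1,X_k),
\]
that is,
\[
g(z_{k-1}+uh)-g(z_{k-1})\leqslant g(z_k+h)-g\Big(z_k+h-\frac hk\Big).
\]
By convexity, the right-hand side is at most $(h/k)(z_k+h)^{a-1}$. Since $z_{k-1}+vh\geqslant v(z_k+h)$ for $v\in[0,1]$, the left-hand side is
\[
h\int_0^u(z_{k-1}+vh)^{a-1}\,dv\geqslant h\,(z_k+h)^{a-1}\,\frac{u^a}{a}.
\]
Hence $u^a\leqslant a/k$, which is the first inequality. The second follows because $k\geqslant D_k^{1/b}$ by (a).

For (c) we may assume that $X_k>n$, since $\beta_k<1$. If $D_{k-1}\leqslant0$, then $X_{k-1}\leqslant n$. Otherwise (b) and (\ref{eq:ED}) apply. In both cases
\begin{equation}\label{eq:prev}
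X_{k-1}\leqslant n+\Big(\frac ak\Big)^{1/a}X_k .
\end{equation}
Concavity of $H$, optimality at level $k-1$, and $y(k-1,X_k)\leqslant\frac{k}{k-1}y_k$ give in turn
\[
H'(X_k)(X_k-X_{k-1})\leqslant H(X_k)-H(X_{k-1})\leqslant g\big(y(k-1,X_k)\big)\leqslant\frac1a\Big(\frac{k}{k-1}\Big)^ay_k^a .
\]
By Lemma \ref{lem:basic}(c), $0<y_k^a\leqslant ky_kH'(X_k)\leqslant X_kH'(X_k)$. Dividing by $H'(X_k)$ we obtain
\[
X_k-X_{k-1}\leqslant\frac1a\Big(\frac{k}{k-1}\Big)^aX_k .
\]
Adding (\ref{eq:prev}) shows that $\beta_kX_k\leqslant n$. The last statement follows from $1-1/a=1/b$.
\end{proof}

\noindent
We are now in a position to state our main result.

\begin{proposition}\label{prop:main}
For every $a>1$ there are constants $c,C>0$, depending only on $a$, such that the following holds for every $n\geqslant2$.
\begin{enumerate}
\item In every $n$-player game with cost $x^a/a$, every stable level $k(r)$ satisfies
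\[
E_{k(r)}\leqslant C\,n^{\lambda^{r-1}}.
\]
\item There is an $n$-player game with cost $x^a/a$ in which, for every $r\geqslant1$ with $n^{\lambda^{r-1}}\geqslant C$, the stable level $k(r)$ exists and
\[
E_{k(r)}\geqslant c\,n^{\lambda^{r-1}}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Both assertions remain true if $C$ is increased, so we may treat them separately.

\medskip\noindent
\textbf{Proof of (a).} Normalise $x^{\NE}=1$. Select $\bar k\geqslant3$ with $\beta_{\bar k}\geqslant1/(2b)$, and let $C=\max\{2b,\bar k^b,a^b\}$. By Proposition \ref{prop:rank}(b) and (\ref{eq:ED}), it suffices to show that
\begin{equation}\label{eq:Dbound}
D_{k(r)}\leqslant C\,n^{\lambda^{r-1}}.
\end{equation}
If $k(1)\geqslant\bar k$, Lemma \ref{lem:est}(c) gives $D_{k(1)}\leqslant X_{k(1)}\leqslant2bn$. Otherwise Lemma \ref{lem:est}(a) gives $D_{k(1)}\leqslant\bar k^b$. This settles $r=1$.

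Suppose that (\ref{eq:Dbound}) holds for $r$. For $r+1$ we may assume that $D_{k(r+1)}>0$. Since $k(r+1)\leqslant k(r)-1$, Lemmas \ref{lem:basic}(b) and \ref{lem:est}(b) give
\begin{equation}\label{eq:step}
D_{k(r+1)}\leqslant D_{k(r)-1}\leqslant\Big(\frac{a}{k(r)}\Big)^{1/a}D_{k(r)}\leqslant a^{1/a}D_{k(r)}^{\lambda}.
\end{equation}
The last term is at most $a^{1/a}C^{\lambda}n^{\lambda^r}\leqslant Cn^{\lambda^r}$, because $C^{1-\lambda}=C^{1/(ab)}\geqslant a^{1/a}$. This completes the induction.

\medskip\noindent
\textbf{Proof of (b).} We apply Lemma \ref{lem:build} to a sequence that jumps at a few widely separated levels.

\smallskip\noindent
\emph{Choice of the levels.} Let $\kappa=32^{-ab}$ and $t_r=\kappa\,n^{\lambda^{r-1}/b}$. Then $t_r$ decreases to $\kappa$, and $t_{r+1}=t_r^{\lambda}/32$. Since $b\lambda>1$, we can select $T\geqslant4$ with $(T/2)^{b\lambda-1}\geqslant64$. Put $C=(T/\kappa)^b$, so that $n^{\lambda^{r-1}}\geqslant C$ if and only if $t_r\geqslant T$. Let $R$ be the number of such indices. If $R=0$, any game will do, for instance one with linear benefits. So assume that $R\geqslant1$.

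For $r\leqslant R$ define
\[
m_r=\lfloor t_r\rfloor,\qquad\Delta_r=\tfrac14\,\theta_{m_r}^{\,b},
\]
and put $m_0=n$ and $\Delta_{R+1}=0$. From $t_r\geqslant4$, $t_1\leqslant n/32$ and $t_{r+1}\leqslant t_r/32$ we obtain, for $1\leqslant r\leqslant R$,
\[
t_r/2\leqslant\theta_{m_r}\leqslant t_r\qquad\text{and}\qquad4\leqslant m_r\leqslant m_{r-1}-2 .
\]
Also $\Delta_r\leqslant t_1^b/4\leqslant n/4$. Set $d_k=\Delta_r$ for $m_r\leqslant k<m_{r-1}$, and $d_k=0$ for $k<m_R$. This sequence is non-decreasing and jumps only at the levels $m_r$.

Fix $r\leqslant R$ and write
\[
k=m_r,\qquad\theta=\theta_k,\qquad w=\frac{d_k}{\theta}=\frac{\theta^{b-1}}{4}.
\]
By the choice of $T$ we have $\theta^{b\lambda-1}\geqslant64$, and hence $w>1$. Furthermore,
\[
d_{k-1}=\Delta_{r+1}\leqslant\frac14\Big(\frac{t_r^{\lambda}}{32}\Big)^b\leqslant\frac14\Big(\frac{\theta^{\lambda}}{16}\Big)^b\leqslant\frac{\theta^{b\lambda}}{64}.
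\]
Using $b\lambda=b-1/a$, it follows that
\begin{equation}\label{eq:gap}
1+\frac{d_{k-1}}{\theta}\leqslant\frac{\theta^{b\lambda-1}}{32}=\frac w8\,\theta^{-1/a}.
\end{equation}

\smallskip\noindent
\emph{Existence of the game.} We have $1+w<2w=\tfrac12\theta^{b-1}\leqslant\theta^{b-1}(1-d_k/n)$. Raising this to the power $a-1$ gives (\ref{eq:room}). As $r$ was arbitrary, Lemma \ref{lem:build} applies, say with $s=n$.

\smallskip\noindent
\emph{Stability of $k$.} By convexity and $k\leqslant2\theta$, the first bracket in (\ref{eq:margin}) is at least
\[
g'\Big(\frac{d_k}{k}\Big)\,\frac{d_k}{2k\theta}=\frac{(d_k/k)^a}{2\theta}\geqslant\frac{(w/2)^a}{2\theta}.
\]
By $z_{k-1}\leqslant1$ and (\ref{eq:gap}), the second bracket is at most $(w/8)^a/(a\theta)$, which is strictly smaller. Hence $M_k>0$. Moreover, $k+1<m_{r-1}\leqslant n$ and $d_{k+1}=d_k>0$, so $M_{k+1}<0$. Thus $k$ is stable.

\smallskip\noindent
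\emph{Impact of $k$.} From $X_{k-1}\geqslant n$, $H'\leqslant1$, (\ref{eq:indiff}) and (\ref{eq:gap}),
\[
E_k\geqslant X_k-X_{k-1}\geqslant H(X_k)-H(X_{k-1})\geqslant g(w)-g(w/8)\geqslant\frac{w^a}{2a}=\frac{\theta^b}{2a\,4^a}\geqslant c\,n^{\lambda^{r-1}},
\]
where $c=(\kappa/2)^b/(2a\,4^a)$.

\smallskip
We have shown that $m_1>\cdots>m_R$ are stable. So $k(r)$ exists and $k(r)\geqslant m_r$ for $r\leqslant R$. By Proposition \ref{prop:rank}(c), $E_{k(r)}\geqslant E_{m_r}\geqslant c\,n^{\lambda^{r-1}}$.
\end{proof}

\begin{corollary}\label{cor:count}
Fix $a>1$ and $\varepsilon>0$. Over all games with $n\geqslant3$ players and cost $x^a/a$, the maximal number of stable levels with an impact of at least $\varepsilon$ is
\[
\frac{\log\log n}{\log(1/\lambda)}+O(1),
\]
where the error is bounded by a constant that depends only on $a$ and $\varepsilon$.
\end{corollary}

\begin{proof}
Let $L=\log\log n/\log(1/\lambda)$, so that $n^{\lambda^{r-1}}=\exp(\lambda^{r-1-L})$. There is a constant $B$, depending only on $a$ and $\varepsilon$, such that this is at least $\max\{C,\varepsilon/c\}$ for all $r\leqslant L-B$. The lower bound now follows from Proposition \ref{prop:main}(b).

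For the upper bound, normalise $x^{\NE}=1$. By (\ref{eq:Dbound}), $D_{k(r)}\leqslant3C$ for all $r\geqslant L+1$. By (\ref{eq:step}), $D_{k(r+1)}\leqslant\tfrac12D_{k(r)}$ whenever $k(r)\geqslant a2^a$, and there are fewer than $a2^a$ levels below that threshold. Hence the number of indices $r\geqslant L+1$ with $D_{k(r)}\geqslant\varepsilon$ is bounded in terms of $a$ and $\varepsilon$. The assertion follows from (\ref{eq:ED}).
\end{proof}

\paragraph{The largest stable coalition}

By Proposition \ref{prop:main}(a), every stable level other than the largest raises total effort by at most the fraction $Cn^{\lambda-1}$. For large coalitions we can determine the exact limit of what the remaining level can achieve.

\begin{proposition}\label{prop:top}
Consider games with cost $x^a/a$, and recall that $b=a/(a-1)$.
\begin{enumerate}
\item For every $\rho>b$ there is $\bar k$, depending only on $a$ and $\rho$, such that $X_k\leqslant\rho X^{\NE}$ at every stable level $k\geqslant\bar k$ of every game.
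\item For every $\rho\in(1,b)$ and all sufficiently large $n$, there is a game in which $n$ is the only stable level, $X_n=\rho X^{\NE}$, and
\[
V_n-V_1\geqslant\big(1+(a-1)\rho^a-a\rho^{a-1}\big)\,g(x^{\NE}).
\]
The factor in brackets tends to $1$ as $\rho\to b$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assertion (a) follows from Lemma \ref{lem:est}(c).

For (b), let $n$ be so large that $\underline z=\rho\,n^{-1/(a-1)}<1-\rho/b$. For $s\geqslant n$ define
\[
\psi(X)=\max\{\underline z,\,1-s(X-n)\},\qquad H(X)=\int_0^X\psi(v)^{a-1}\,dv .
\]
Then $x^{\NE}=1$. We have $H'\geqslant\rho^{a-1}/n$, with equality from $\widehat X=n+(1-\underline z)/s$ onwards. For large $s$ it holds that $\widehat X<\rho n$, so the strictly concave function $F(n,\cdot)$ is maximised at $X_n=\rho n$. Consequently
\[
V_n-V_1\geqslant\rho^{a-1}(\rho-1)-\frac{\rho^a-1}{a},
\]
which is the stated inequality. The limit of the factor follows from $(a-1)b=a$.

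Now let $2\leqslant k<n$. For $X\geqslant\widehat X$ and $y=y(k,X)$ we have $X-\widehat X\leqslant n(y+\underline z-1)$. Using Young's inequality $\rho^{a-1}y-y^a/a\leqslant\rho^a/b$, this gives
\[
F(k,X)\leqslant H(\widehat X)+\rho^{a-1}(y+\underline z-1)-\frac{y^a}{a}\leqslant H(\widehat X)-\gamma,
\]
where $\gamma=\rho^{a-1}(1-\underline z-\rho/b)>0$ does not depend on $s$.

If instead the cooperators contribute nothing, total effort $X'$ satisfies $X'=(n-k)\psi(X')$ and $X'<n$. Thus $\psi(X')<n$ and $\widehat X-X'\leqslant n/s$, so that
\[
F(k,X')=H(X')\geqslant H(\widehat X)-n^a/s .
\]
For $s>n^a/\gamma$, every maximiser of $F(k,\cdot)$ therefore lies below $\widehat X$. There $F(k,\cdot)$ is strictly concave, so Axiom \ref{ax} holds. Its derivative at $n$ is $1-(1+(n-k)s)/k<0$, so $X_k<X^{\NE}$. By Proposition \ref{prop:rank}(b), $k$ is not stable. By Proposition \ref{prop:rank}(a), $n$ is the only stable level.
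\end{proof}

\begin{remark}
In this game full cooperation is sustained by a credible threat. If a player leaves, the remaining cooperators prefer to use their first move to shift the burden onto her. Each player's gain from cooperation can be almost as large as her entire Nash cost, however large $n$ is.
\end{remark}

\paragraph{Stability under quadratic costs}

We conclude with the case $a=b=2$, where $\lambda=\tfrac34$ and the upper bound takes a simple explicit form.

\begin{corollary}
In every $n$-player game with cost $x^2/2$, every stable level $k(r)$ satisfies
\[
E_{k(r)}\leqslant4\,(4n)^{(3/4)^{r-1}}.
\]
In particular, every stable level except the largest raises total effort by at most the fraction $12\,n^{-1/4}$, and the exponent $\tfrac14$ cannot be improved.
\end{corollary}

\begin{proof}
Normalise $x^{\NE}=1$. We have $\beta_{16}=1-\tfrac{128}{225}-\tfrac1{\sqrt8}>\tfrac1{16}$. So Lemma \ref{lem:est}(c) gives $D_{k(1)}\leqslant16n$ if $k(1)\geqslant16$. Otherwise Lemma \ref{lem:est}(a) gives $D_{k(1)}\leqslant k(1)^2\leqslant16n$.

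Inequality (\ref{eq:step}) implies $D_{k(r+1)}/4\leqslant(D_{k(r)}/4)^{3/4}$, and the bound follows by induction and (\ref{eq:ED}). For $r\geqslant2$ it yields $E_{k(r)}/n\leqslant8\sqrt2\,n^{-1/4}\leqslant12\,n^{-1/4}$. The exponent is sharp by Proposition \ref{prop:main}(b) with $r=2$.
\end{proof}

\end{document}
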